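# Uniform Convergence of the kl-Gap and Sharp Total-Variation PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Seeger type PAC-Bayes bound with the total-variation distance requires uniform convergence of the *kl-gap*, the binary relative entropy between the empirical and expected risks. Amit et al. (2022) established this property for finite classes. We determine which binary classes have it, and at what rate, including the leading constant. The kl-gap converges uniformly over all distributions if and only if the star number is finite. For every infinite class of this kind the rate is $(1+o(1))\ln\ln m/m$. For every other class of finite VC dimension $d$, a slack of $d/m$ in the risk restores convergence, at the rate $(1+o(1))\ln\phi(m)/m$. Here $\phi(m)$ counts the loss patterns with at most $d$ errors on $m$ examples. The optimal PAC-Bayes bound is asymptotically this rate times the total-variation distance. For linear classifiers in $\mathbb R^k$, $k\ge2$, the coefficient of $\ln m/m$ is $\lfloor k/2\rfloor$, less than half the VC dimension.

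## 1 Introduction and Related Work

The PAC-Bayes (PB) theorem of Seeger (2002) and Maurer (2004) controls the binary relative entropy between the empirical and expected risks of a posterior. It gives fast rates when the empirical risk is small, and it keeps the exact exponent of the Chernoff bound. Its complexity term is a KL divergence, which cannot give distribution-free guarantees even for thresholds on the line (Livni and Moran, 2020).

Amit, Epstein, Moran and Meir (2022) replaced this divergence by integral probability metrics. In particular, they converted uniform convergence (UC) bounds into PB bounds with the total-variation (TV) distance. They observed in their Appendix B that the Seeger type version needs UC of the kl-gap itself, and proved it for finite classes. Later work extended the approach to other losses and transport costs (Haddouche and Guedj, 2023; Viallard et al., 2024; Beck, Ochs and Fadili, 2026). The instances given there for VC classes concern the ordinary gap.

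Three other lines of work bear on the kl-gap.

- *Ghost-sample bounds* charge the logarithm of the growth function. With a large ghost sample they can have the exact exponent (Devroye, 1982; Catoni, 2007; Leboeuf et al., 2021); see Portier (2026) for a recent relative deviation bound. For consistent hypotheses, Komlós, Pach and Woeginger (1992) showed that $d\ln m/m$ is nearly optimal for the *worst* class of VC dimension $d$.
- *Localized bounds* use the disagreement coefficient, the star number or local entropy (Giné and Koltchinskii, 2006; Hanneke and Yang, 2015; Zhivotovskiy and Hanneke, 2018). They adapt to the class but lose constant factors.
- *For half-lines*, the supremum of the kl-gap is the statistic of Berk and Jones (1979). It behaves like $\ln\ln m/m$ (Wellner and Koltchinskii, 2003), and Dümbgen and Wellner (2023) gave a refinement that depends on the quantile.

Which classes admit a Seeger type TV bound, and what replaces $\ln|\mathcal H|$ in it? We answer both questions for every binary class. Our main inequality (Thm. 4) has both the exact exponent and a localized complexity term. It says that the hypotheses of risk about $p$ behave like a finite class of size $\phi(d/p)$. Matching lower bounds hold for each individual class (Thm. 6). Together they identify the optimal TV bound (Thm. 8). For linear classifiers in $\mathbb R^k$, they replace the $k\ln m$ given by the growth function with the optimal $\lfloor k/2\rfloor\ln m$ (Cor. 9).

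The upper bound uses several known ideas: the large ghost sample, chaining, the sampling argument of Clarkson and Shor (1989), and shallow packings (Dutta, Ezra and Ghosh, 2016; Mustafa, 2016). The work lies in combining them without loss in the leading term, and in constructing for an arbitrary class a distribution that attains the resulting union bound.

## 2 Preliminaries

### 2.1 The Learning Problem

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$, and let $\ell$ be the zero-one loss on $\mathcal Z=\mathcal X\times\{0,1\}$. The sample is $S\sim\mathcal D^m$, with $m\ge2d$. We write $L(h)$ and $\hat L(h)$ for the expected and empirical risks, and $L(Q),\hat L(Q)$ for their averages under a distribution $Q$ on $\mathcal H$. A distribution $\mathcal D$ is *realizable* if $L(h^*)=0$ for some $h^*\in\mathcal H$. We set $\mathrm{TV}(Q,P)=\sup_A|Q(A)-P(A)|$.

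We make the usual measurability assumptions. The letters $C,c$ denote positive universal constants that may change between occurrences. Asymptotic notation treats the class as fixed.

### 2.2 The kl-Gap

Let $\mathrm{kl}(q\|p)\in[0,\infty]$ be the relative entropy between Bernoulli laws with means $q$ and $p$. For a slack $\epsilon\ge0$, define

$$\mathrm{kl}_\epsilon(q\|p)=\min\{\mathrm{kl}(q\|p'):p'\in[0,1],\ |p'-p|\le\epsilon\}.$$

This function is jointly convex. Put $\Delta^\epsilon_S(h)=\mathrm{kl}_\epsilon(\hat L(h)\|L(h))$, and define $\Delta_S^\epsilon(Q)$ in the same way. The kl-gap is $\Delta^0_S$. A slack widens the resulting confidence interval for the risk by $\epsilon$ on each side.

We use two standard inequalities:

$$\mathrm{kl}(q\|p)\ge\frac{(q-p)^2}{2\max\{p,q\}},\tag{1}$$

$$\mathrm{kl}(q\|p)\ge q\ln(q/p)-q+p.\tag{2}$$

We also use the bound of Hoeffding (1963). If $\hat q$ is an average of $m$ independent Bernoulli variables, not necessarily identically distributed, then

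$$\mathbb P\big(m\,\mathrm{kl}(\hat q\|\mathbb E\hat q)\ge u\big)\le2e^{-u}.\tag{3}$$

### 2.3 Combinatorial Parameters

The *star number* $s$ (Hanneke and Yang, 2015) is the supremum of those $n$ for which there are $h_0,\dots,h_n\in\mathcal H$ and $x_1,\dots,x_n$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is finite for thresholds and infinite for intervals.

The *error set* of $h$ on a sequence $z_1,\dots,z_n\in\mathcal Z$ is $\{j:\ell(h,z_j)=1\}$.

**Definition 1 (Sparse Growth Function).** For $n\in[1,\infty]$, let $\phi(n)$ be the supremum, over finite sequences of at most $n$ examples, of the number of distinct error sets of size at most $d$.

Clearly $\phi(n)\le(en/d)^d$ for $n\ge d$.

**Proposition 2 (Dichotomy).** If $s=\infty$, then $\phi(n)\ge n$ for all $n$. If $s<\infty$, then $\phi(\infty)\le(2e(s+1))^d$.

The proof is in Appendix A.1.

## 3 A Template for Seeger Type TV Bounds

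**Proposition 3 (Template).** Suppose that, with probability at least $1-\delta/2$, we have $m\Delta^\epsilon_S(h)\le B$ for all $h$. Then for any prior $P$, with probability at least $1-\delta$, all $Q$ satisfy

$$\Delta^\epsilon_S(Q)\le\frac{B\cdot\mathrm{TV}(Q,P)+\ln(4e/\delta)}{m}.$$

The proof (Appendix A.2) uses the change of measure of Amit et al. (2022). A different treatment of the prior term removes their additive $\frac12\ln m$, which would hide the rates found below.

## 4 Uniform Convergence of the kl-Gap

### 4.1 Upper Bounds

For $\Lambda\ge0$ write

$$\Psi(\Lambda)=\Lambda+Cd\ln(e+\Lambda/d),$$

where $C$ is a sufficiently large universal constant.

**Theorem 4 (kl-Gap Bound for VC Classes).** Let $\epsilon\in\{0,d/m\}$, and put $p_h=\max\{\epsilon,\min\{L(h),1-L(h)\}\}$. For any $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h$ with $p_h>0$ satisfy

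$$m\Delta^\epsilon_S(h)\le\Psi\left(\ln\frac{\phi(d/p_h)\,\ln(e/p_h)}{\delta}\right).$$

The proof is in Appendix A.3. The factor $\phi(d/p_h)$ counts hypotheses at one risk level, and $\ln(e/p_h)$ counts the levels. With $\epsilon=d/m$, inequality (1) and the estimate $\phi(d/p)\le(e/p)^d$ recover the classical bound $C\sqrt{(d+\ln(1/\delta))/m}$ on the ordinary gap.

When the star number is finite, a uniform bound holds with no slack.

**Corollary 5 (Finite Star Number).** If $s<\infty$, then for any $\mathcal D$, with probability at least $1-\delta$,

$$\sup_h m\Delta_S^0(h)\le\Psi\left(\ln\frac{\phi(\infty)\ln(em)}{\delta}\right).$$

The proof (Appendix A.4) shows that hypotheses of extremely small risk make no errors on the sample.

### 4.2 Lower Bounds

**Theorem 6 (Lower Bounds for Every Class).** In each case below there are realizable distributions $\mathcal D_m$ under which the stated event has probability tending to one as $m\to\infty$.

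1. Let $s=\infty$, and let $p=p_m\to0$ satisfy $mp\ge2d^2\ln(1/p)$. Some $h$ has $p/(4d^2)\le L(h)\le p$, $\hat L(h)<L(h)$, and
$$m\Delta_S^0(h)\ge\ln\phi(d/p)-O(\ln\ln(1/p)).$$
2. Let $s=\infty$. Some $h$ has $\hat L(h)=0$ and $mL(h)\ge\ln\phi(m)-O(\ln\ln m)$.
3. Let $\mathcal H$ be infinite and $s<\infty$. Some $h$ has $L(h)\ge m^{-1/2}$ and
$$\frac{m(\hat L(h)-L(h))^2}{2L(h)}\ge\ln\ln m-\ln\ln\ln m.$$

For the first two parts, the proof (Appendix A.5) gives the examples random masses and builds an under-sampled error set one element at a time. The contributions of the elements telescope to the logarithm of the number of error sets, however those sets overlap.

Part 1 shows that the leading term of Thm. 4 is attained throughout the range of small risks. Part 2 and Thm. 4 determine the worst-case risk of a consistent hypothesis when $s=\infty$: it is $(\ln\phi(m)+O(\ln\ln m))/m$.

## 5 Total-Variation PAC-Bayes Bounds

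### 5.1 The Optimal Bound for Each Class

Substituting Thm. 4 and Cor. 5 into the template gives the following bound.

**Corollary 7 (Seeger Type TV Bound for VC Classes).** For any $\mathcal D$ and prior $P$, with probability at least $1-\delta$, all $Q$ satisfy

$$m\Delta_S^{d/m}(Q)\le\Psi\left(\ln\frac{2\phi(m)\ln(em)}{\delta}\right)\mathrm{TV}(Q,P)+\ln\frac{4e}{\delta}.$$

If $s<\infty$, the same holds for $\Delta_S^0(Q)$, with $\phi(\infty)$ in place of $\phi(m)$.

To state optimality, fix $\delta\in(0,1)$ and $\tau\in(0,1]$. Let $\Gamma_m^\epsilon(\tau)$ be the infimum of the numbers $\gamma$ such that, for all $\mathcal D$ and $P$,

$$\mathbb P\Big(\sup_{Q:\,\mathrm{TV}(Q,P)\le\tau}m\Delta_S^\epsilon(Q)\le\gamma\Big)\ge1-\delta.$$

By convexity, $\Gamma^\epsilon_m(1)/m$ is the optimal distribution-free UC rate.

**Theorem 8 (Classification).** As $m\to\infty$:

| Class | $\Gamma_m^0(\tau)$ | $\Gamma_m^{d/m}(\tau)$ |
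|---|---|---|
| finite | $O(1)$ | $O(1)$ |
| infinite, $s<\infty$ | $\tau\ln\ln m+O(\ln\ln\ln m)$ | $\tau\ln\ln m+O(\ln\ln\ln m)$ |
| $s=\infty$ | $\infty$ for every $m$ | $\tau\ln\phi(m)+O(\ln\ln m)$ |

The entry $\infty$ also holds for classes of infinite VC dimension.

The proof is in Appendix A.6. In the last row $\ln\phi(m)\ge\ln m$, so the error term is of lower order. Finite VC dimension alone therefore does not give a Seeger type TV bound without slack: intervals already fail. When such a bound exists for an infinite class, its leading term does not depend on the class.

### 5.2 Linear Classification Example

**Corollary 9 (Linear Classifiers).** For affine halfspaces in $\mathbb R^k$ we have $\phi(n)=\Theta(n^{\lfloor k/2\rfloor})$. Hence $\Gamma_m^0(\tau)=(\tau+o(1))\ln\ln m$ for $k=1$. For $k\ge2$ we have $\Gamma^0_m(\tau)=\infty$ and

$$\Gamma_m^{d/m}(\tau)=\tau\lfloor k/2\rfloor\ln m+O(\ln\ln m).$$

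The proof (Appendix A.7) reduces the count to a theorem of Clarkson and Shor (1989).

In general the coefficient of $\ln m$ need not be an integer. Take the indicators of the edges in the disjoint union of the incidence graphs of finite projective planes. The largest number of edges spanned by $n$ vertices is $\Theta(n^{3/2})$, so the coefficient is $3/2$.

## 6 Discussion

For the kl-gap, an infinite VC class acts like a finite class of size $\phi(m)\ln m$, and the TV distance scales the resulting bound linearly. The star number decides whether a slack is needed.

Two limitations remain. *(i)* We have not optimized the constant in the second-order term, which may dominate at practical sample sizes. *(ii)* The classification concerns the zero-one loss. An extension to real-valued losses would need scale-sensitive versions of $s$ and $\phi$.

## A Appendix: Proofs

The proofs use three combinatorial lemmas from Appendix B.

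### A.1 Proof of the Dichotomy (Prop. 2)

Label the points of a star by $h_0$. The empty set and all singletons are then error sets, which gives the first claim.

If $s<\infty$, Lemma 13 places all error sets of size at most $d$ inside a set of at most $2d(s+1)$ indices. That set has at most $(2e(s+1))^d$ subsets of size at most $d$. ∎

### A.2 Proof of the Template (Prop. 3)

Let $f_S(h)=m\Delta_S^\epsilon(h)$ and $a=\ln(4/\delta)$. By Jensen's inequality and (3),

$$\mathbb E_S(\mathbb E_Pf_S-a)_+\le\mathbb E_P\mathbb E_S(f_S-a)_+\le2e^{-a}=\delta/2.$$

By Markov's inequality, $\mathbb E_Pf_S\le a+1$ with probability at least $1-\delta/2$. When also $0\le f_S\le B$, convexity gives

$$m\Delta_S^\epsilon(Q)\le\mathbb E_Qf_S\le a+1+B\cdot\mathrm{TV}(Q,P).\qquad∎$$

### A.3 Proof of the kl-Gap Bound (Thm. 4)

We first treat one risk level.

**Lemma 10.** Let $\epsilon\in\{0,d/m\}$, $0<p\le1/2$, $t\ge d$ and $\lambda_h=\max\{L(h),\epsilon\}$. Then

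$$\mathbb P\big(\exists h:\ p/2<\lambda_h\le p,\ m\Delta^\epsilon_S(h)\ge t\big)\le\phi(d/p)\,(Ct/d)^{Cd}e^{-t}.$$

*Proof.* Write $\phi=\phi(d/p)$, $T=t/d$ and $\mu=mp$. We may assume that $t\ge\ln\phi$ and that $T$ exceeds a large universal constant, since otherwise the bound is trivial. We omit the argument $h$ when it is clear.

Any $h$ in the event satisfies $t\le m\,\mathrm{kl}(\hat L\|\lambda)<\infty$. It also satisfies

$$(\hat L-\lambda)(L-\lambda)\le0,\tag{4}$$

because $L<\epsilon$ and $\hat L\le\epsilon$ would give $\Delta_S^\epsilon=0$.

Let $E_t$ be the event that some $h$ satisfies $p/2<\lambda\le p$, inequality (4), and $t\le m\,\mathrm{kl}(\hat L\|\lambda)<2t$. It suffices to prove the stated bound for $E_t$. Indeed, for large $T$ the bounds for $E_t,E_{2t},E_{4t},\dots$ decrease geometrically.

**Step 1: a ghost sample.** Put

$$a=2\sqrt{t\mu}+4t,\qquad r=\lceil a^2/(d\mu)\rceil,\qquad b=r\mu.$$

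Then $a^2/d\le b\le2a^2/d$. By (1), a witness $h$ of $E_t$ has $m|\hat L-\lambda|\le a$.

Extend $S$ to an $m\times r$ array of i.i.d. examples with first column $S$. Let $\bar L$ be the average loss on the array. For a witness chosen from $S$,

$$rm(\bar L-\lambda)=m(\hat L-\lambda)+(r-1)m(L-\lambda)+\xi,\tag{5}$$

where $\xi$ is conditionally centered with variance at most $b$. Thus $|\xi|\le2\sqrt b$ with conditional probability at least $3/4$.

Suppose this holds. By convexity of $\mathrm{kl}$ in its second argument, (4), (5) and $\lambda(1-\lambda)\ge p/4$,

$$m\,\mathrm{kl}(\hat L\|\bar L)\ge t-\frac{m(\hat L-\lambda)(\bar L-\lambda)}{\lambda(1-\lambda)}\ge t-\frac{4(a^2+2a\sqrt b)}{b}\ge t-12d.\tag{6}$$

Moreover, $b\ge4Ta$ and $b\ge16T^2$, so $a+2\sqrt b\le b/4$. By (5), $\bar L\le2p$. If $\lambda=L$, then also $|\bar L-L|\le p/4$.

At the cost of a factor $4/3$, it remains to bound the probability that a hypothesis with these properties exists. Permuting each row independently and uniformly preserves the law of the array, so we condition on the unpermuted array. Now $\bar L(h)$ is fixed, and $\hat L(h)$ is an average of $m$ independent Bernoulli variables with $\mathbb E\hat L(h)=\bar L(h)$.

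Let $C_0$ be a large constant, chosen in Step 3.

**Step 2: the case $\mu\le C_0T^4d$.** The array has $b/p$ entries, and the witness errs on at most $2b$ of them. Lemma 11 with $x=2b/d\le CT^5$ leaves at most $\phi\,(CT)^{Cd}$ possible error sets. A union bound using (3) and (6) finishes this case.

**Step 3: the case $\mu>C_0T^4d$.** Here $\lambda>d/m$, so $\lambda=L$. Also $a\le\mu/4$. The witness therefore has $\hat L,\bar L\in[p/4,5p/4]$.

Put $g=\hat L-\bar L$ and $V(y)=y(1-y)$. Taylor's formula gives

$$\mathrm{kl}(\hat L\|\bar L)=g^2\int_0^1\frac{1-u}{V(\bar L+ug)}\,du.\tag{7}$$

For the witness the denominator is at least $p/16$. Since $t-12d\ge t/2$, inequality (6) yields

$$m|g|\ge\sqrt{t\mu}/4.\tag{8}$$

Let $\rho(h,h')$ be the fraction of array entries on which the two losses differ. For $j\ge1$, let $\mathcal N_j$ be a maximal subset of $\mathcal G=\{h:\bar L(h)\le2p\}$ with pairwise distances above $2^{-j}p$. By Lemma 12,

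$$|\mathcal N_j|\le\phi\,(CT2^j)^{4d}\le e^{Ctj}.$$

For $j\geq2$, link each $h\in\mathcal N_j$ to some $h'\in\mathcal N_{j-1}$ with $\rho(h,h')\le2^{1-j}p$. The variable $m(g(h)-g(h'))$ is a sum of independent centered terms bounded by $2$, with total variance at most $2^{1-j}\mu$. By Bernstein's inequality and a union bound, outside an event of probability $e^{-t}$ all links at all levels $j$ satisfy

$$m|g(h)-g(h')|\le C\big(\sqrt{2^{-j}\mu tj}+tj\big).$$

Let $j_0$ be the least integer with $2^{j_0}\ge C_1T^4$. Let $J$ be the least $j\ge j_0$ with $2^{-j}b\le d$. Each $h\in\mathcal G$ differs from a member of $\mathcal N_J$ on at most $d$ entries, which changes $mg$ by at most $2d$. Following the links gives $h_0\in\mathcal N_{j_0}$ with

$$\rho(h,h_0)\le2^{1-j_0}p,\qquad m|g(h)-g(h_0)|\le C2^{-j_0/4}\sqrt{t\mu}+CtJ^2.$$

Put $M=\mu/d>C_0T^4$. If $C_0\ge C_1$, then $2^{j_0}\le 2M$ and $b/d\le CM^2$, so $J\le C\ln M$. Hence

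$$\frac{tJ^2}{\sqrt{t\mu}}\le\frac{C\ln^2M}{T\,M^{1/8}}.$$

Choosing first $C_1$ and then $C_0$ large, we obtain

$$|\bar L(h)-\bar L(h_0)|\le p/T,\qquad m|g(h)-g(h_0)|\le\sqrt{t\mu}/(4T).$$

Apply this to the witness. By (8), $|g(h)-g(h_0)|\le|g(h)|/T\le p/T$. The function $V$ is $1$-Lipschitz on $[0,1]$, so passing to $h_0$ multiplies the denominator in (7) by at most $1+32/T$. Therefore

$$m\,\mathrm{kl}(\hat L(h_0)\|\bar L(h_0))\ge\frac{(1-1/T)^2}{1+32/T}\,(t-12d)\ge t-46d.$$

By (3), the conditional probability that a witness exists is at most $e^{-t}+2|\mathcal N_{j_0}|e^{-t+46d}$. This has the required form. ∎

*Proof of Theorem 4.* Flipping all labels replaces $(\hat L,L)$ by $(1-\hat L,1-L)$ and preserves $\Delta_S^\epsilon$. It therefore suffices to treat $L\le1/2$, for every $\mathcal D$, with failure probability $\delta/2$.

For $j\ge1$, put $p_j=2^{-j}$, $u_j=\ln(e/p_j)$ and $\Lambda_j=\ln(\phi(d/p_j)u_j/\delta)$. Apply Lemma 10 at $p_j$ with $t=\Psi(\Lambda_j)$. The failure probability is at most

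$$\frac{c\,\delta}{u_j}(e+\Lambda_j/d)^{-2d}\le\frac{c\,\delta}{u_j(e+\ln u_j)^2},$$

where $c$ can be made arbitrarily small by increasing the constant in $\Psi$. These terms sum to at most $\delta/2$. Finally, if $p_j/2<p_h\le p_j$, then $\Psi(\Lambda_j)$ is at most the bound claimed for $h$. ∎

### A.4 Proof of the Bound for Finite Star Number (Cor. 5)

By symmetry, consider $L\le1/2$.

First, almost surely no $h$ has $L(h)=0<\hat L(h)$. To see this, extend $S$ to $N$ i.i.d. examples. Such an $h$ would almost surely have a nonempty error set inside the first $m$ indices. By Lemma 13, the union of all error sets of size at most $m$ has at most $2m(s+1)$ indices. By exchangeability, this union meets the first $m$ indices with probability at most $2m^2(s+1)/N$. Now let $N\to\infty$.

Next, put $\Lambda=\ln(\phi(\infty)\ln(em)/\delta)$ and $p_0=\exp(-C_1(\ln(em)+\Lambda+d))$. Work on the event of Thm. 4 with $\epsilon=0$.

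If $0<L<p_0$ and $\hat L\ge1/m$, then (2) and Thm. 4 give

$$\ln\frac1{mL}-1\le m\Delta_S^0\le C\big(\Lambda+d+\ln\ln(e/L)\big).$$

This is impossible when $C_1$ is large. So $L<p_0$ implies $\hat L=0$, and then $m\Delta_S^0\le2mL\le1$.

If $L\ge p_0$, the argument of $\Psi$ in Thm. 4 is at most $\Lambda+\ln(C(1+\Lambda+d))$. Increasing the constant in $\Psi$ absorbs the second term. ∎

### A.5 Proof of the Lower Bounds (Thm. 6)

**Parts 1 and 2.** Define $I(x,\mu)=x\ln(x/\mu)-x+\mu$ for $0\le x\le\mu$, and $I(x,\mu)=0$ for $x>\mu$. This function is homogeneous of degree one, nonincreasing in $x$, and convex in $\mu$ with derivative $(1-x/\mu)_+$. By (2), $m\Delta_S^0\ge I(m\hat L,mL)$.

Set

$$W=2d\ln(1/p),\qquad m'=m+W\sqrt m,\qquad\kappa=\frac{m'p}{dW}.$$

In part 1 we have $\kappa\ge1$. In part 2 we choose $p=\Theta(\ln m/m)$ so that $\kappa=1$. In both cases $m'\le2m$ and $\ln\phi(d/p)\le W$ for large $m$.

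Choose $\theta\in[0,1)$ with $\kappa I(\theta,1)=1$. Since $I(\theta,1)\ge(1-\theta)^2/2$, we have $1-\theta\le\sqrt{2/\kappa}$.

*A Poisson estimate.* Let $l\ge1$ be an integer, and let $Y$ be Poisson with mean $\mu=l\kappa$. We claim that

$$\mathbb P(Y\le\theta\mu)\ge c\,l^{-3/2}e^{-l}.\tag{9}$$

Stirling's formula gives $\mathbb P(Y=y)\ge e^{-I(y,\mu)}/(e\sqrt\mu)$ for integers $0\le y\le\mu$. For $y\le\theta\mu$ we have $I(y,\mu)=l+\int_y^{\theta\mu}\ln(\mu/u)\,du$.

If $\kappa\le100$, take $y=\lfloor\theta\mu\rfloor$. The integral is then at most $1+\ln\mu$. If $\kappa>100$, sum over the integers in $[\theta\mu-\sqrt\kappa,\theta\mu]$. For each of them the integral is at most $4$. Both cases give (9).

*The examples.* Take a sequence attaining $\phi(d/p)$ and remove repeated examples. Pick $h^*$ with at most $d$ errors, and remove the examples on which it errs. This divides the number of counted error sets by at most $2^d$.

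Since $\phi(d/p)\to\infty$, at least $2d$ examples remain for large $m$. One of them, $z_0$, lies in at most half of the sets, and we discard those sets.

We are left with distinct examples $z_0,\dots,z_n$, where $n\le d/p$, on all of which $h^*$ is correct. We also have a family $\mathcal F$ of error sets inside $\{1,\dots,n\}$, each of size at most $d$, with

$$|\mathcal F|\ge2^{-d-1}\phi(d/p).$$

*The distribution.* Draw independent weights $w_1,\dots,w_n$. Each takes every value in $\{1,\dots,\lfloor W\rfloor\}$ with probability $W^{-2}$, and is zero otherwise. Give $z_v$ mass $w_vp/(dW)\le p/d$, and give the remaining mass to $z_0$.

Draw a sample of Poisson size with mean $m'$, and let $Y_v$ count the copies of $z_v$. The pairs $(w_v,Y_v)$, $1\le v\le n$, are i.i.d. Given $w_v$, the count $Y_v$ is Poisson with mean $\kappa w_v$.

*Selecting an error set.* List each member of $\mathcal F$ in increasing order. We build a prefix, starting from the empty one. Let $\mathcal F'$ consist of the members that begin with the current prefix. Stop if $\mathcal F'$ contains only the prefix itself.

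Otherwise, let $\pi(v)$ be the fraction of $\mathcal F'$ whose next element is $v$. Then $\sum_v\pi(v)\ge1/2$. Call an index with $\pi(v)>0$ *acceptable* if

$$Y_v\le\theta\kappa w_v\qquad\text{and}\qquad w_v\ge l_v:=\Big\lfloor\ln\frac1{W^5\pi(v)}\Big\rfloor.$$

Append the smallest acceptable index. This choice does not inspect any later pair, so the candidates at the next step are again independent with their original law.

If some $l_v\le0$, that index is acceptable whenever $w_v=0$, which has probability at least $1-1/W$. Otherwise $1\le l_v\le\ln|\mathcal F|\le W$ for all candidates. By (9), each is acceptable with probability at least

$$cW^{-7/2}e^{-l_v}\ge cW^{3/2}\pi(v).$$

In either case a step fails with probability at most $1/W$ for large $m$. There are at most $d$ steps, so with probability $1-o(1)$ we obtain some $F\in\mathcal F$.

The selected fractions $\pi(v)$ multiply to $1/|\mathcal F|$. Hence $w=\sum_{v\in F}w_v$ satisfies

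$$dW\ge w\ge\ln|\mathcal F|-d(5\ln W+1),\qquad\sum_{v\in F}Y_v\le\theta\kappa w.$$

*Returning to $m$ examples.* By Chebyshev's inequality, the Poisson sample has size at least $m$ with probability at least $1-2/W^2$. Take both samples as initial segments of one i.i.d. sequence, so that on this event the Poisson sample contains $S$.

Let $h$ have error set $F$, and put $\alpha=m/m'$. Then $m\hat L(h)\le\theta\kappa w$ and $mL(h)=\alpha\kappa w$. By convexity,

$$I(m\hat L,mL)\ge\kappa wI(\theta,\alpha)\ge w\big(1-\kappa(1-\theta)(1-\alpha)\big)\ge w(1-2W\sqrt p)=w-o(1).$$

By Prop. 2, eventually $w\ge\frac12\ln(1/p)$. So $L(h)=wp/(dW)$ lies in $[p/(4d^2),p]$, and $I>0$ forces $\hat L(h)<L(h)$. By averaging, some fixed choice of weights gives these conclusions with probability $1-o(1)$. This proves part 1.

In part 2 we have $\theta=0$, so $\hat L(h)=0$ and $mL(h)=I(0,mL)\ge w-o(1)$. By (10) below, $\ln\phi(d/p)\ge\ln\phi(m)-O(\ln\ln m)$.

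**Part 3.** We first find thresholds by a standard Ramsey argument (cf. Li et al., 2022). Given an infinite subclass, choose a point on which its members disagree, and label it so that infinitely many are correct. Record this example and one hypothesis that errs on it. Repeat with the hypotheses that are correct.

This produces $(z_i,h_i)_{i\ge0}$ with $\ell(h_i,z_i)=1$ and $\ell(h_i,z_j)=0$ for $j<i$. By Ramsey's theorem, after passing to a subsequence, $\ell(h_i,z_j)$ is constant over $i<j$. The constant $0$ would give $s=\infty$. Hence $\ell(h_i,z_j)=\mathbf 1\{j\ge i\}$.

Put

$$R=\lceil\ln\ln m\rceil,\qquad J=\Big\lfloor\frac{\ln m}{2\ln R}\Big\rfloor,\qquad y=\sqrt{2(\ln\ln m-\ln\ln\ln m)}.$$

Choose $\mathcal D$ on $z_0,\dots,z_J$ with $L(h_i)=R^{-i}$ for $i\le J$. It is realized by $h_{J+1}$.

Let $N_i=m\hat L(h_i)$, $\mu_i=mR^{-i}\ge\sqrt m$ and $U_i=(N_i-\mu_i)/\sqrt{\mu_i}$. Given the earlier counts, $N_i$ is binomial with parameters $N_{i-1}$ and $1/R$. Thus

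$$U_i=U_{i-1}/\sqrt R+G_i,$$

where $G_i$ is a centered and rescaled binomial variable.

If $|U_{i-1}|<y$, the conditional variance of $G_i$ is at least $1-2/R$ for large $m$. By the Berry–Esseen theorem, each of the events $G_i\ge y$ and $G_i\le-y$ then has conditional probability at least

$$\frac cy\exp\Big(-\frac{y^2}{2(1-2/R)}\Big)-O(m^{-1/4})\ge\frac{c'\sqrt{\ln\ln m}}{\ln m}.$$

One of these two events forces $|U_i|\ge y$. Since $J\sqrt{\ln\ln m}/\ln m\to\infty$, some $|U_i|$ reaches $y$ with probability tending to one. ∎

### A.6 Proof of the Classification (Thm. 8)

For finite classes, (3) and a union bound allow $B=\ln(4|\mathcal H|/\delta)$ in Prop. 3. The other upper bounds follow from Cor. 7 and Prop. 2.

For the lower bounds, take a realizable distribution with $L(h^*)=0$. Let $P$ be the point mass at $h^*$, and let $Q$ move mass $\tau$ to a hypothesis $h$. Then $\mathrm{TV}(Q,P)\le\tau$, $L(Q)=\tau L(h)$ and $\hat L(Q)=\tau\hat L(h)$.

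*Second row.* Take $h$ from part 3 of Thm. 6, and put $\mu=mL(h)\ge\sqrt m$. With $y$ as above, (1) gives

$$m\Delta^0_S(Q)\ge m\Delta_S^{d/m}(Q)\ge\frac{(\tau y\sqrt\mu-d)^2}{2(\tau\mu+\tau y\sqrt\mu)}=\frac{\tau y^2}2-o(1).$$

*Third row, with slack.* Take $h$ from part 2 of Thm. 6. Since $\mathrm{kl}(0\|p)\ge p$, we have $m\Delta_S^{d/m}(Q)\ge\tau mL(h)-d$.

*Third row, without slack.* Let $\mathcal D$ be uniform on a star of $N\ge em$ points, labeled by its center $h^*$. For every sample, some $h$ has $L(h)=1/N$ and $\hat L(h)\ge1/m$. By (2),

$$m\Delta_S^0(Q)\ge\tau(\ln(N/m)-1),$$

which is unbounded in $N$. This argument also covers infinite VC dimension, because $s\ge d$. ∎

### A.7 Proof of the Bound for Linear Classifiers (Cor. 9)

Here $d=k+1$. For the lower bound on $\phi$, label the points $(j,j^2,\dots,j^k)$, $1\le j\le n$, by zero. For every $B\subseteq\{1,\dots,n\}$ of size $\lfloor k/2\rfloor$, the polynomial $\frac12-\prod_{i\in B}(j-i)^2$ is positive exactly at the indices $j\in B$. So each such $B$ is an error set.

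For the upper bound, put $u_j=(2y_j-1)(x_j,1)$. By a small change of the bias, every error set can be written as $\{j:\langle w,u_j\rangle<0\}$ with no inner product equal to zero.

If some $w^*$ of this kind has at most $d$ errors, remove those examples. This loses a factor of at most $2^d$ in the count. Rescale the remaining $u_j$ by positive factors so that $\langle w^*,u_j\rangle=1$. The error sets are now subsets cut off by open halfspaces from at most $n$ points of a $k$-dimensional affine space. They all persist under a small perturbation to general position.

Clarkson and Shor (1989) proved that $n$ points in general position in $\mathbb R^k$ have $O(n^{\lfloor k/2\rfloor}d^{\lceil k/2\rceil})$ such subsets of size at most $d$. This gives the order of $\phi$, and Prop. 2 and Thm. 8 give the remaining claims. ∎

## B Appendix: Technical Lemmas

**Lemma 11 (Counting).** For integers $N\ge n\ge2d$,

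$$\phi(N)\le(2N/n)^d\phi(n).\tag{10}$$

Moreover, let $0<p\le1/2$ and $x\ge1$. A sequence of at most $xd/p$ examples has at most $(5x)^{2d}\phi(d/p)$ error sets of size at most $xd$.

*Proof.* A uniformly random $n$-subset of $N$ indices contains a given set of size at most $d$ with probability at least $(n/2N)^d$. This gives (10).

For the second claim, let $N$ be the length of the sequence and let $\mathcal F$ be the family to be counted. By Pajor's lemma (1985), a finite family of sets shatters at least as many sets as it has members. Each set $B$ shattered by $\mathcal F$ has size at most $d$ and lies in some $F_B\in\mathcal F$.

Keep each index independently with probability $q=1/(1+x)$. The restriction of $F_B$ to the kept indices equals $B$ with probability at least

$$q^d(1-q)^{xd}\ge(e(1+x))^{-d}.$$

Distinct sets $B$ give distinct error sets, so $|\mathcal F|\le(e(1+x))^d\phi(N)$. By (10) with $n=\lfloor d/p\rfloor$, or by monotonicity if $N<n$, we have $\phi(N)\le(4x)^d\phi(d/p)$. Finally, $4ex(1+x)\le25x^2$. ∎

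**Lemma 12 (Packing).** Let $\nu$ be a distribution on $\mathcal Z$, $0<p\le1/2$ and $0<\eta\le1$. Suppose that $M$ hypotheses have $\nu$-risk at most $2p$, and that the losses of any two differ with probability greater than $\eta p$. Then

$$M\le\phi(d/p)\,(CA/\eta)^{4d},\qquad A=1+\frac{\ln\phi(d/p)}d.$$

*Proof.* Draw $N=\lceil\ln(2M)/(\eta p)\rceil\le2\ln(2M)/(\eta p)$ examples from $\nu$. Each hypothesis has at most $4pN$ errors with probability at least $1/2$. Each pair has equal error sets with probability at most $1/(2M)$. The expected number of distinct error sets of size at most $4pN$ is therefore at least $M/2-M/4$.

Put $y=\ln(2M)/d$. Lemma 11 with $x=1+8y/\eta$ gives

$$M\le4(5+40y/\eta)^{2d}\phi(d/p).$$

Taking logarithms yields $y\le C(A+\ln(1/\eta))\le CA/\eta$. Substituting this back proves the claim. ∎

**Lemma 13 (Union of Small Error Sets).** On any sequence of examples, the union $U$ of the error sets of size at most $n$ satisfies $|U|\le2n(s+1)$.

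*Proof.* For each $v\in U$, choose an error set $F_v\ni v$ of size at most $n$, and join $v$ to the other elements of $F_v$. The resulting graph has at most $(n-1)|U|$ edges. By Turán's theorem it has an independent set $B$ with $|B|\ge|U|/(2n)$.

For $v\in B$ we have $F_v\cap B=\{v\}$. Take one of the corresponding hypotheses as the center and delete its point. This leaves a star of size $|B|-1$, so $|B|\le s+1$. ∎
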